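# A Constant $K/R$ Ratio Suffices for Nonlinear Bottleneck Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Si, Zheng and Li proposed to measure the redundancy of a compressed convolutional network by the ratio of its output width $K$ to its bottleneck width $R$. Their theory covers one block with linear activations. This paper justifies the measure for nonlinear residual stages of arbitrary depth, with a ReLU after every addition. If the total size of the residual branches is bounded, the stage can be pruned to $R\,\varepsilon^{-2}\operatorname{polylog}(1/\varepsilon)$ channels, with error $\varepsilon$ relative to its norm bound on all inputs simultaneously. The resulting ratio does not depend on $K$, $R$, the depth or the image size. The rate is optimal up to logarithms of $1/\varepsilon$, even if the weights may be retrained. The main tool is a nonlinear extension of the Batson–Spielman–Srivastava theorem, which gives sparsifiers of linear size for sums of positively two-homogeneous functions under a Lipschitz condition.

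## 1 Introduction

The bottleneck block of ResNet (He et al., 2016) reduces $K$ channels to $R$, processes them, expands the result to $K$ channels and adds it to its input. Consecutive blocks therefore share $K$ channels, which we call the stream. The designer must decide how wide the stream should be relative to the bottleneck.

**Model redundancy and the $K/R$ ratio.** Huang et al. (2021) showed that a single linear block with $K>R$ can be rewritten with $K=R$. They proposed $K/R$ as a measure of redundancy, and their experiments found diminishing returns from raising it in deep ReLU networks. They left the theory for nonlinear activations and deeper networks open.

**Why the linear argument does not extend.** A ReLU on the stream rules out a change of basis, so the channels can no longer be merged. Pruning one layer at a time also fails, because the skip connection has rank $K$ and the same channels must serve every block. Finally, independent sampling of channels loses a factor $\log R$ when the guarantee must hold for all inputs. It therefore cannot show that a constant ratio suffices.

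**A nonlinear theory of the ratio.** This paper makes three contributions.

1. We prove that a nonlinear residual stage can be pruned to a ratio that depends only on the accuracy and on the total size of its branches (Theorem 1).
2. We show that a ratio of order $\varepsilon^{-2}$ is necessary for error $\varepsilon$ (Theorem 2).
3. We extend linear-size spectral sparsification from quadratic forms to homogeneous Lipschitz functions (Theorem 3). This result also covers depthwise convolution and max pooling.

### 1.1 Comparison with other existing works

The compression bounds of Arora et al. (2018) and Liebenwein et al. (2020) refer to a sample or an input distribution. Mussay et al. (2020) give data-independent coresets for individual layers, and Wang et al. (2026) obtain width-independent compression under analyticity assumptions. These results do not bound the ratio of a shared stream uniformly over inputs.

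For quadratic forms, sparsifiers of linear size are due to Batson et al. (2012). They were extended to higher rank by de Carli Silva et al. (2016) and to stable rank by Cohen et al. (2016). Sampling methods descending from Rudelson (1999) handle many nonlinear sums, with logarithmic factors in the dimension (Jambulapati et al., 2023, 2024). Such factors were recently removed for $\ell_1$ by Reis and Rothvoss (2026) and for $\ell_p$ with $1<p<2$ by Dai and Kosov (2026). Theorem 3 assumes neither convexity, evenness nor a particular functional form. Its error is measured against a dominating quadratic form.

The scheme of a volume bound followed by repeated partial coloring is that of Reis and Rothvoss (2020, 2026), and Lemma 3 adapts their symmetrization argument. Lemma 2 uses the regularizer of Allen-Zhu et al. (2015). The central new step is Lemma 1. It borrows random rescaling and hashing from streaming algorithms (Charikar et al., 2002; Andoni et al., 2011), Maurey's sampling argument, an interpolation decomposition in the spirit of van Handel (2018), and chaining of mutual information (Russo and Zou, 2016; Asadi et al., 2018).

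### 1.2 Notations

We write $|x|$ for the Euclidean norm, $\|A\|_{\rm F}$ and $\|A\|_{\rm op}$ for the Frobenius and operator norms, and $A'$ for the transpose. A positive semidefinite matrix $Q$ is identified with the form $Q(x)=x'Qx$. All Hilbert spaces are real and finite-dimensional. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

## 2 Formulation for bottleneck residual networks

### 2.1 Model for a residual stage

A feature map of any tensor order is stored as a matrix with one row per channel and one column per position. Let $\sigma$ be the entrywise ReLU. A stage with $L\ge0$ blocks and $K$ stream channels maps $X$ to $F(X)=V_{L+1}H_L$, where
$$
H_0=\sigma(U_0X),\qquad H_t=\sigma\big(H_{t-1}+s_tU_t\,G_t(V_tH_{t-1})\big),\quad 1\le t\le L. \tag{1}
$$
The matrices $U_t$ have $K$ rows, the matrices $V_t$ have $K$ columns, and $s_t>0$. The map $G_t$ is the interior of the $t$th bottleneck.

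**Assumption 1.** (i) Every $U_t$ and $V_t$ has operator norm at most $1$ and squared Frobenius norm at most $R$, where $R\ge1$. (ii) Every $G_t$ is $1$-Lipschitz in the Frobenius norm.

The operator norm and Lipschitz conditions are normalizations, since the scale of a branch can be moved into $s_t$. The Frobenius condition then holds automatically if the input, the output and the bottlenecks have at most $R$ channels. The maps $G_t$ are otherwise arbitrary and may mix positions. Biases are represented by constant channels. Set
$$
T=\sum_{t=1}^Ls_t,\qquad \Pi_t=\prod_{j=1}^t(1+s_j),\qquad \beta=\max_t\|G_t(0)\|_{\rm F},
$$
with $\beta=0$ if $L=0$. The usual norm bound for the stage is $\|F(X)\|_{\rm F}\le\Pi_L(\|X\|_{\rm F}+\beta)$, and $\Pi_L\le e^T$.

### 2.2 Model for a pruned stage

For $w\in[0,\infty)^K$, let $F_w$ be the stage obtained by replacing every $V_t$ with $V_t\operatorname{diag}(w)$. A channel with $w_k=0$ is never read and can be deleted. Thus $F_w$ has the same depth and the same maps $G_t$, and its stream width is the number $K'$ of nonzero weights.

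## 3 Redundancy analysis

**Theorem 1 (Redundancy of the stream).** *Under Assumption 1, for every $0<\varepsilon\le1/2$ there is $w\in[0,\infty)^K$ with*
$$
\frac{K'}R\lesssim\frac{(1+T)^4}{\varepsilon^2}\,\log^9\frac{1+T}{\varepsilon}
$$
*such that, for every input $X$,*
$$
\|F_w(X)-F(X)\|_{\rm F}\le\varepsilon\,\Pi_L\,(\|X\|_{\rm F}+\beta).
$$
*The weights depend only on $\varepsilon$ and $\{U_t,V_t,s_t\}$. They work for all image sizes and all maps $G_t$ satisfying Assumption 1.*

Independent sampling cannot give this result. If the stream consists of $R$ groups of duplicated channels, every group must keep a member, and this takes order $R\log R$ draws.

The next theorem shows that the dependence on $\varepsilon$ and $R$ is sharp up to logarithms of $1/\varepsilon$.

**Theorem 2 (Lower bound).** *For every integer $q\ge1$ and all sufficiently large integers $R$, there is a stage satisfying Assumption 1 with $L=0$, one position and $K=qR$ that has the following property. If $x\sim N(0,I_R)$ and $\widetilde F$ is any one-hidden-layer ReLU network with at most $K/2$ units and arbitrary weights and biases, then*
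$$
\mathbb E|\widetilde F(x)-F(x)|^2\ge c\,\frac RK\,\mathbb E|x|^2 .
$$

We now state the tool behind Theorem 1. Given a positive semidefinite form $Q_k$, write $\|x\|_k=Q_k(x)^{1/2}$. Call a real function $f_k$ *admissible for $Q_k$* if, for all $r\ge0$ and all $x,y$,
$$
f_k(rx)=r^2f_k(x),\qquad |f_k(x)-f_k(y)|\le\|x-y\|_k\,(\|x\|_k+\|y\|_k). \tag{2}
$$
Then $|f_k|\le Q_k$, and $Q_k$ itself is admissible.

**Theorem 3 (Nonlinear spectral sparsification).** *Let $f_k$ be admissible for $Q_k$, for $1\le k\le m$. Suppose that $\sum_kQ_k\preceq I$, $\operatorname{tr}Q_k\le\delta_k$ and $\sum_k\delta_k\le n$, where $n\ge1$. For every $0<\varepsilon\le1/2$ there is $w\in[0,\infty)^m$ with at most $Cn\varepsilon^{-2}\log^4(1/\varepsilon)$ nonzero entries such that*
$$
\Big|\sum_k(w_k-1)f_k(x)\Big|\le\varepsilon|x|^2\quad\text{for all }x .
$$
*Suppose further that positive semidefinite forms $M_{k,i}$, $i\ge1$, satisfy*
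$$
\operatorname{rank}M_{k,i}\le2^{i+1},\qquad\|M_{k,i}\|_{\rm op}\le\delta_k,\qquad\sum_kM_{k,i}\preceq I. \tag{3}
$$
*Then $w$ can be chosen so that also $\sum_kw_kM_{k,i}\preceq2i^5I$ for every $i$.*

The first assertion removes the dependence of the ratio on $R$. The second controls all fine scales along the depth, and so removes the dependence on $L$.

Homogeneity cannot be dropped. On the real line take $Q_k=1/m$, and let $S_1,S_2,\dots$ list the subsets of $\{1,\dots,m\}$. Interpolate linearly between $f_k(0)=0$ and the values $f_k(2^{-j})=4^{-j}\mathbf 1\{k\in S_j\}/(2m)$, and extend by constants. The Lipschitz condition in (2) holds, but error $\varepsilon<1/4$ requires more than $m/2$ terms.

## 4 The $K/R$ ratio as a measure of nonlinear redundancy

### 4.1 What the ratio measures

Fix $T$ and let $\rho=K'/R$ be large. Theorems 1 and 2 place the worst-case relative error of reducing a stage to ratio $\rho$ between constant multiples of
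$$
\rho^{-1/2}\qquad\text{and}\qquad\rho^{-1/2}\log^{9/2}\rho .
$$
The ratio therefore determines, up to logarithms, how much all further channels can contribute. In contrast with the linear case, no fixed ratio is lossless.

Huang et al. call parameters redundant when a submodel attains the same prediction error. Since Theorem 1 holds for every input, it gives an approximate form of this property. The root-mean-square errors of $F_w$ and $F$ differ by at most $\varepsilon\Pi_L\{\mathbb E(\|X\|_{\rm F}+\beta)^2\}^{1/2}$, for every training set and every test distribution. The same $w$ works in all cases, including adversarially chosen inputs.

### 4.2 Applications to mainstream block designs

**Standard and grouped bottleneck blocks.** ResNet and ResNeXt differ only in the maps $G_t$, so Theorem 1 covers both.

**Inverted residual block.** In the design of Sandler et al. (2018), the wide channels lie inside the branch and are processed separately. With ReLU activations and no biases, such a branch is covered, after rescaling, by the following corollary. So is max pooling.

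**Corollary 1 (Redundancy of channelwise layers).** *Let $U,V$ satisfy Assumption 1(i). Suppose that each entry in channel $k$ of $\Psi(H)$ is obtained by applying a positively homogeneous $1$-Lipschitz function $\psi_k:\mathbb R^l\to\mathbb R$ to a window of channel $k$ of $H$, and that each position occurs at most $l$ times among the windows. For $0<\varepsilon\le1/2$ there is $w\ge0$ with $K'/R\lesssim l^2\varepsilon^{-2}\log^4(l/\varepsilon)$ such that*
$$
\|V(\operatorname{diag}(w)-I)\Psi(UX)\|_{\rm F}\le\varepsilon\|X\|_{\rm F}\quad\text{for all }X .
$$

## 5 Conclusion and discussion

The $K/R$ ratio controls the redundancy of nonlinear bottleneck networks, with a worst-case error of order $\sqrt{R/K}$ up to logarithms of the ratio.

The result has three limitations. First, the proof establishes existence and gives no efficient algorithm. Secondly, the constants are large and the error is relative to a product of norms, so the theory does not predict the range 1–4 observed by Huang et al. We also do not claim that the power of $T$ is optimal. Lastly, Theorem 1 treats one stage whose input and output maps satisfy the Frobenius bound. Some such condition is necessary, since a stage that copies $K$ nonnegative input channels to its output cannot be pruned.

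## Appendix A: Theoretical results and technical proofs

Auxiliary notation is local to each proof.

### A.1 Proof of Theorem 1

Put $s_0=s_{L+1}=1$, $W=\operatorname{diag}(w)$ and $\eta=\varepsilon/(16(1+T)^2)$. We first consider one position and treat the branch outputs as free variables. For arbitrary vectors $z_0,\dots,z_L$, define
$$
h_{-1}=0,\qquad h_t=\sigma(h_{t-1}+s_tU_tz_t),\qquad e_t=V_t(W-I)h_{t-1}.
$$
Steps 1–3 construct $w$ with $K'\lesssim R\eta^{-2}\log^9(1/\eta)$ such that, for all $z_0,\dots,z_L$,
$$
\sum_{t=1}^{L+1}s_t|e_t|^2\le\kappa^2\sum_{t=0}^Ls_t|z_t|^2,\qquad\kappa=4(1+T)\eta. \tag{A.1}
$$

**Step 1: continuous time.** Divide $[0,1]$ into consecutive intervals called write $0$, read $1$, write $1$, …, write $L$, read $L+1$. An interval with index $t$ has length $s_t/(2+2T)$. On write $t$, let $u_k$ be the $k$th row of $U_t$ and let $v_k=0$. On read $t$, let $v_k$ be the $k$th column of $V_t$ and let $u_k=0$. Pad all vectors with zeros to a common dimension.

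Consider the Hilbert space of pairs $x=(z,y)$ of vector functions that are constant on these intervals, with the $L^2$ norm. Define
$$
\chi_k(\tau)=\max_{\tau'\le\tau}\int_{\tau'}^\tau\langle u_k,z\rangle,\qquad f_k(x)=\int_0^1\langle v_k,y\rangle\chi_k .
$$
Let $z$ equal $z_t$ on write $t$, let $y$ equal $y_t$ on read $t$, and let both vanish elsewhere. By induction on $t$, $\chi_k$ equals the $k$th entry of $h_{t-1}/(2+2T)$ on read $t$. Hence
$$
\sum_k(w_k-1)f_k(x)=(2+2T)^{-2}\sum_ts_t\langle y_t,e_t\rangle .
$$
Optimizing over $y$ of the same norm as $z$ shows that (A.1) follows from
$$
\Big|\sum_k(w_k-1)f_k(x)\Big|\le\eta|x|^2. \tag{A.2}
$$

**Step 2: a separate grid for each channel.** Let $\delta_k=\int(|u_k|^2+|v_k|^2)$, so that $\sum_k\delta_k\le R$. Discard channels with $\delta_k=0$. Let $\mathcal D_{k,i}$ be the partition of $[0,1]$ into $2^i$ intervals of equal mass under the probability density
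$$
\tfrac12+\frac{|u_k|^2+|v_k|^2}{2\delta_k}.
$$
These partitions are nested. Each $J\in\mathcal D_{k,i}$ has length at most $2^{1-i}$ and satisfies $\int_J(|u_k|^2+|v_k|^2)\le2^{1-i}\delta_k$. Write $a(J)=\int_J\langle u_k,z\rangle$ and $b(J)=\int_J\langle v_k,y\rangle$, and set
$$
M_{k,i}(x)=2^{i-1}\sum_{J\in\mathcal D_{k,i}}\{a(J)^2+b(J)^2\}.
$$
Two applications of Cauchy–Schwarz give
$$
M_{k,i}(x)\le\int(\langle u_k,z\rangle^2+\langle v_k,y\rangle^2),\qquad M_{k,i}(x)\le\delta_k|x|^2 .
$$
Therefore (3) holds. Also $\operatorname{tr}M_{k,i}\le2^{i-1}\delta_k$.

Define $\chi_{k,i}$ as $\chi_k$, but with $\tau$ rounded down to the grid of $\mathcal D_{k,i}$ and $\tau'$ restricted to that grid. Let $f_{k,i}=\int\langle v_k,y\rangle\chi_{k,i}$. Then $f_{k,i}\to f_k$ pointwise. The difference $\chi_{k,i}-\chi_{k,i-1}$ is constant on each interval of $\mathcal D_{k,i}$, and its absolute value is at most $2\max_{J\in\mathcal D_{k,i}}|a(J)|$. Consequently,
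$$
|f_{k,i}-f_{k,i-1}|\le2\max_J|a(J)|\sum_J|b(J)|\le2^{1-i/2}M_{k,i}. \tag{A.3}
$$

**Step 3: admissibility at a fixed resolution.** Fix $\ell\ge1$ and put $Q_k=\sum_{i=1}^\ell2^{-i}M_{k,i}$. Then $\sum_kQ_k\preceq I$ and $\operatorname{tr}Q_k\le\ell\delta_k$. We claim that $f_{k,\ell}/(2\ell^2)$ is admissible for $Q_k$. Homogeneity is clear.

List the intervals of $\mathcal D_{k,\ell}$ in order, with increments $a_j,b_j$. Then $f_{k,\ell}=\sum_jb_jA_{j-1}$, where $A_0=0$ and $A_j=\sigma(A_{j-1}+a_j)$. For a second sequence $\widetilde a$, put $d=a-\widetilde a$. There are secant slopes $\theta_j\in[0,1]$ such that
$$
A_j-\widetilde A_j=\theta_j(A_{j-1}-\widetilde A_{j-1}+d_j).
$$
It follows that
$$
\sum_jb_j(A_{j-1}-\widetilde A_{j-1})=\sum_{p<j}d_p\,b_j\prod_{p\le e<j}\theta_e. \tag{A.4}
$$

Group the pairs $p<j$ by the smallest dyadic interval $J$ containing both. Within a group, the product splits at the midpoint of $J$ into two monotone weights with values in $[0,1]$. By summation by parts, the absolute contribution of the group is at most the largest absolute suffix sum of $d$ in the left half of $J$, times the largest absolute prefix sum of $b$ in the right half.

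Each such suffix or prefix is a disjoint union of at most $\ell$ dyadic intervals, and each dyadic interval has at most $\ell$ strict ancestors. By Cauchy–Schwarz, the absolute value of (A.4) is at most $\ell^2N(d)N(b)$, where
$$
N(d)^2=\sum_{i=1}^\ell\sum_{J\in\mathcal D_{k,i}}d(J)^2 .
$$
The case $\widetilde a=0$ controls a change in $b$. Since $N(a)^2+N(b)^2=2Q_k(x)$, the claim follows.

Apply Theorem 3 with trace bounds $\ell\delta_k$, with $n=\ell R$, and with accuracy $\eta/(4\ell^2)$. Together with (A.3), it yields
$$
\Big|\sum_k(w_k-1)f_k(x)\Big|\le\Big\{\frac\eta2+\sum_{i>\ell}2^{1-i/2}(2i^5+1)\Big\}|x|^2 .
$$
Taking $\ell=\lceil C\log(1/\eta)\rceil$ proves (A.2), with $K'\lesssim R\eta^{-2}\log^9(1/\eta)$.

**Step 4: propagation of the error.** Run $F_w$ on all $K$ channels, including those that are never read. Denote its states by $\widetilde H_t$ and the outputs of $G_t$ by $Z_t$, with $Z_0=X$. Set
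$$
E_t=V_t(W-I)\widetilde H_{t-1},\qquad \mathcal E^2=\sum_{t=1}^{L+1}\frac{s_t\|E_t\|_{\rm F}^2}{\Pi_{t-1}^2},\qquad A=\|X\|_{\rm F}+\beta .
$$
Apply (A.1) at every position to the sequence $Z_0,\dots,Z_{t-1},0,\dots,0$. This gives
$$
\sum_{j\le t}s_j\|E_j\|_{\rm F}^2\le\kappa^2\sum_{j<t}s_j\|Z_j\|_{\rm F}^2 .
$$
Multiply by $\Pi_{t-1}^{-2}-\Pi_t^{-2}$ for $1\le t\le L$ and by $\Pi_L^{-2}$ for $t=L+1$, and add. The result is
$$
\mathcal E^2\le\kappa^2\sum_{t=0}^L\frac{s_t\|Z_t\|_{\rm F}^2}{\Pi_t^2}. \tag{A.5}
$$

The distances $d_t=\|\widetilde H_t-H_t\|_{\rm F}$ satisfy $d_0=0$ and $d_t\le(1+s_t)d_{t-1}+s_t\|E_t\|_{\rm F}$. Hence $d_t\le\Pi_t\sqrt T\,\mathcal E$. Induction in (1) gives $\|H_t\|_{\rm F}+\beta\le\Pi_tA$, so for $t\ge1$,
$$
\|Z_t\|_{\rm F}\le\Pi_{t-1}(A+\sqrt T\,\mathcal E)+\|E_t\|_{\rm F}.
$$
Now (A.5) implies $\mathcal E\le\kappa\sqrt{1+T}\,A+2\kappa(1+T)\mathcal E$. Since $\kappa(1+T)=\varepsilon/4$, we get $\mathcal E\le2\kappa\sqrt{1+T}\,A$. Finally,
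$$
\|F_w(X)-F(X)\|_{\rm F}\le\|E_{L+1}\|_{\rm F}+d_L\le\Pi_L(1+\sqrt T)\mathcal E\le\varepsilon\Pi_LA. \qquad\blacksquare
$$

### A.2 Proof of Theorem 2

For large $R$, choose $q$ orthonormal bases $\{\theta_{ji}\}_{i\le R}$ of $\mathbb R^R$ such that inner products between different bases have absolute value at most $\alpha=C\sqrt{\log R/R}$. Independent random bases have this property with positive probability. Let $e_i$ be the standard basis vectors, and set
$$
F(x)=\frac1q\sum_{j\le q}\sum_{i\le R}e_i\,\sigma(\langle\theta_{ji},x\rangle).
$$
Assumption 1 holds with rows $\theta_{ji}/\sqrt q$ in $U_0$ and columns $e_i/\sqrt q$ in $V_1$.

Identify the fourth Hermite chaos isometrically with the symmetric tensors of order four. A square-integrable function of $\langle\theta,x\rangle$ projects onto a multiple of $\theta^{\otimes4}$. For the ReLU and a unit vector $\theta$, the multiple is $c_4=-(48\pi)^{-1/2}$. Thus the projection of $F$ unfolds to the matrix
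$$
\frac{c_4}q\sum_{j,i}(e_i\otimes\theta_{ji})(\theta_{ji}^{\otimes3})' .
$$
By the row-sum bound, the Gram matrices of the left and right factors are within $q\alpha$ and $qR\alpha^3$ of the identity in operator norm. Both quantities are at most $1/2$ for large $R$. The matrix then has $K$ singular values of size at least $|c_4|/(2q)$.

The corresponding matrix for $\widetilde F$ has rank at most $K/2$. The Eckart–Young theorem gives
$$
\mathbb E|\widetilde F-F|^2\ge\frac{Kc_4^2}{8q^2}=\frac{c_4^2}8\,\frac RK\,\mathbb E|x|^2. \qquad\blacksquare
$$

### A.3 Proof of Theorem 3

Write $\phi(\delta)=\sqrt\delta\log^2(1/\delta)$, and let $m_*=C_*n\varepsilon^{-2}\log^4(1/\varepsilon)$ for a large constant $C_*$. Start from $w=(1,\dots,1)$ and maintain
$$
\sum_kw_kQ_k\preceq2I,\qquad\sum_kw_kM_{k,i}\preceq2i^5I,\qquad\sum_kw_k\delta_k\le2n. \tag{A.6}
$$

Suppose that the support of $w$ has size $m>m_*$. At least half of its indices have $w_k\delta_k\le4n/m$. Apply Lemma 3 to these indices, with $\delta=2n/m$ and with data
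$$
w_kf_k/2,\qquad w_kQ_k/2,\qquad w_kM_{k,i}/(2i^5),\qquad w_k\delta_k/2 .
$$
Replace $w_k$ by $w_k(1+s_k)$ on these indices. The support shrinks to at most $7m/8$. On the unit ball, the weighted sums of $f_k$, $Q_k$ and $M_{k,i}/i^5$ each change by at most $C\phi(2n/m)$. The weighted sum of $\delta_k$ changes by at most $Cn/\sqrt m$.

Repeat until the support has size at most $m_*$. The successive values of $m$ decrease at least geometrically, and $\phi(\delta)/\delta^{1/4}$ is increasing for small $\delta$. The accumulated changes are therefore at most $C\phi(2n/m_*)\le\varepsilon$ and $Cn/\sqrt{m_*}\le n$, if $C_*$ is large enough. This verifies (A.6) at every step and proves the theorem. $\blacksquare$

### A.4 Proof of Corollary 1

Let $u_k$ be the rows of $U$ and $v_k$ the columns of $V$. For $x=(z_1,\dots,z_l,y)$, the function
$$
f_k(x)=\langle v_k,y\rangle\,\psi_k(\langle u_k,z_1\rangle,\dots,\langle u_k,z_l\rangle)
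$$
is admissible for $Q_k(x)=\langle v_k,y\rangle^2+\sum_j\langle u_k,z_j\rangle^2$. Apply Theorem 3 with $n=(l+1)R$ and accuracy $\varepsilon/(2\sqrt l)$. Optimizing over $y$ bounds the squared output error of one window by $(\varepsilon^2/l)\sum_j|z_j|^2$. Summing over the windows completes the proof. $\blacksquare$

### A.5 Lemmas used in the proofs of theorems

Throughout, $\delta>0$ is below a sufficiently small absolute constant. For $g\in[-1,1]^m$ and admissible pairs $(f_k,Q_k)$, define
$$
B(g;f,Q)=\sup_\mu\sum_{k=1}^mg_k\int f_k\,d\mu .
$$
The supremum is over finitely supported positive measures $\mu$ such that
$$
\int|x|^2d\mu\le m,\qquad\int Q_k\,d\mu\le1\quad\text{for every }k. \tag{A.7}
$$

**Lemma 1 (Complexity of evenly spread mixtures).** *Suppose that $\sum_kQ_k\preceq I$ and $\operatorname{tr}Q_k\le\delta$ for all $k$. If $g$ is uniform on $\{\pm1\}^m$, then $\mathbb EB(g;f,Q)\lesssim m\phi(\delta)$.*

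*Proof.* Fix a measure $\mu=\mu_g$ satisfying (A.7) for each $g$. We construct random messages that carry little information about $g$, but determine accurate versions of an unbiased estimate of $(\int f_kd\mu)_k$. Until Step 6, all probabilities are conditional on $g$. By projecting onto the range of $\sum_kQ_k$, we may assume that this sum is nonsingular.

**Step 1: decomposition into scales.** Let $\mathcal K=\{x:\max_k\|x\|_k\le1\}$. Its support function is the norm
$$
\|y\|_*=\min\Big\{\sum_k|c_k|:\ y=\sum_kQ_k^{1/2}c_k\Big\}.
$$
Put $\Lambda=\delta^{-8}$. For $i\in\mathbb Z$, let $P_i$ be the point of $\Lambda^{-i}\mathcal K$ nearest to $x$. Set $x^{(i)}=x-P_i$ and $\Delta_i=x^{(i)}-x^{(i-1)}$. Then $|x^{(i)}|\le|x|$, $\|x-x^{(i)}\|_k\le\Lambda^{-i}$, and $x^{(i)}=0$ for all sufficiently negative $i$.

Optimality of $P_i$ gives $\langle x^{(i)},P_i\rangle=\Lambda^{-i}\|x^{(i)}\|_*$, while $\langle x^{(i)},P_{i+1}\rangle\le\Lambda^{-i-1}\|x^{(i)}\|_*$. Hence
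$$
|x^{(i+1)}|^2-|x^{(i)}|^2\ge|\Delta_{i+1}|^2+\Lambda^{-i}\|x^{(i)}\|_* .
$$
Summing over $i$ yields
$$
\sum_i|\Delta_i|^2\le|x|^2,\qquad\sum_i\Lambda^{-i}\|\Delta_i\|_*\le2|x|^2. \tag{A.8}
$$

**Step 2: an unbiased estimate.** Fix a nonnegative Lipschitz function $\chi$ supported on $[1,2]$ with $\int\chi(r)\,dr/r=1$. The function $\psi_k(x)=f_k(x)\chi(\|x\|_k)$ is bounded and Lipschitz in $\|\cdot\|_k$, with absolute constants. By homogeneity,
$$
\int_0^\infty\psi_k(rx)\,r^{-3}dr=f_k(x).
$$
Choose a compact interval in $(0,\infty)$ containing the supports of these integrands for all $k$, all $g$ and all atoms $x$ of $\mu_g$. With $r$ restricted to this interval, draw a Poisson process of points $(x,r)$ with intensity $d\nu=d\mu\,r^{-3}dr$. Put
$$
\Xi_k=\sum_{(x,r)}\psi_k(rx),\qquad\text{so that}\qquad\mathbb E\Xi_k=\int f_k\,d\mu .
$$
By (A.7), for every $\theta>0$,
$$
\nu\{\|rx\|_k\ge\theta\}\le\frac1{2\theta^2}. \tag{A.9}
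$$
In particular, $\mathbb E\Xi_k^2\lesssim1$.

For a point $(x,r)$, define the integer $\ell$ by $\Lambda^\ell\le r<\Lambda^{\ell+1}$, and put $u_j=r\Delta_{\ell-j}$ for $j\in\mathbb Z$. Integrating over $r$ and using (A.8),
$$
\int|u_j|^2d\nu\le m\log\Lambda,\qquad\int\|u_j\|_*\,d\nu\le2m\Lambda^{-j}. \tag{A.10}
$$
Define
$$
y_0=rx^{(\ell+2)},\qquad y_d=rx^{(\ell-d)}\ \ (d\ge1),\qquad v_d=y_d-y_{d+1},\qquad\eta_d=\delta^{d+1}.
$$
Then $v_0=u_{-2}+u_{-1}+u_0$, $v_d=u_d$ for $d\ge1$, and $\|y_0-rx\|_k\le\delta^8$. There is an integer $D\ge1$, independent of $g$, such that $y_{D+1}=0$ for every possible point.

**Step 3: the messages.** Let $b=\lceil\delta^{-23}\rceil$. Give every point an independent uniform word of length $D+1$ over $b$ letters. The words of length $d+1$ are the nodes at depth $d$ of a forest with $b$ roots. A point belongs to the nodes given by the prefixes of its word. For a node $\omega$ at depth $d$, let $S_\omega$ be the sum of $v_d$ over its points, minus the expectation of that sum. By (A.10),
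$$
\sum_{\text{roots }o}\mathbb E|S_o|^2\le9m\log\Lambda,\qquad\sum_{\omega\text{ at depth }d}\mathbb E\|S_\omega\|_*\le4m\Lambda^{-d}\quad(d\ge1). \tag{A.11}
$$

For each node at depth $d\ge1$, write $S_\omega=\sum_kQ_k^{1/2}c_k$ with $\sum_k|c_k|=\|S_\omega\|_*$. For each $k$, independently draw a Poisson number of *marks*, with mean $|c_k|$, from $N(c_k/|c_k|,I)$. Apply $Q_k^{1/2}$ to these marks and add them over all $k$ to obtain $\widetilde S_\omega$. Given $S_\omega$, this vector has mean $S_\omega$ and total variance at most $2\delta\|S_\omega\|_*$. Therefore
$$
\sum_{\omega\text{ at depth }d}\mathbb E|\widetilde S_\omega-S_\omega|^2\le8\delta m\Lambda^{-d}\le\eta_d^4m. \tag{A.12}
$$

Let $J=\lceil\log_2\delta^{-1/2}\rceil$. For each root $o$ and $2\le j\le J$, set
$$
\widetilde S_o^{\,j}=S_o+\sigma_j\gamma_{o,j},\qquad\sigma_j=\frac{2^{-j}}{10\sqrt{\delta\log(1/\delta)}},
$$
with independent standard Gaussian vectors $\gamma_{o,j}$. Jensen's inequality gives $\mathbb E\exp\{\|\gamma\|_k^2/(4\delta)\}\le\sqrt2$. Hence
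$$
\mathbb P\{\|\sigma_j\gamma_{o,j}\|_k>2^{-j}\}\le2\delta^{25}. \tag{A.13}
$$

Call $k$ *bad* if $\int\sum_i\|\Delta_i\|_k^2\,d\mu>1/\delta$, or if for some $d\ge1$,
$$
\sum_{\omega\text{ at depth }d}\mathbb E\|\widetilde S_\omega-S_\omega\|_k^2>\eta_d^3 .
$$
The set $\mathcal B$ of bad indices is determined by $g$. By $\sum_kQ_k\preceq I$, (A.8) and (A.12), it has at most $2\delta m$ elements. For $k\notin\mathcal B$, each of $\int\|u_j\|_k^2d\nu$ and $\int\|v_d\|_k^2d\nu$ is at most $9\delta^{-1}\log\Lambda\le\delta^{-2}$.

The message $\mathcal M_j$ consists of $\mathcal B$, the lists of marks for all pairs $(\omega,k)$, and the vectors $\widetilde S_o^{\,i}$ for all roots $o$ and $2\le i\le j$.

**Step 4: large contributions are isolated.** Fix $k\notin\mathcal B$. Call a point *visible at depth $d$* if $\max(\|y_d\|_k,\|y_{d+1}\|_k)>\eta_d^4$.

Both $y_d$ and $y_{d+1}$ differ from $rx^{(\ell+d+2)}$ by a sum of some of the $2d+3$ vectors $u_{-d-2},\dots,u_d$. Also $\|rx-rx^{(\ell+d+2)}\|_k\le\eta_d^8$. For a visible point, either $rx$ or one of these vectors therefore has seminorm above $\eta_d^4/(4d+8)$. By (A.9) and Markov's inequality,
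$$
\nu\{\text{visible at depth }d\}\le(2d+4)(4d+8)^2\delta^{-2}\eta_d^{-8}\le\eta_d^{-11}. \tag{A.14}
$$

Say that a node $\omega$ at depth $d$ *fails* if one of the following occurs:

- (a) It contains two points visible at depth $d$.
- (b) The centered sum of $v_d$ over its invisible points has seminorm above $\eta_d/3$.
- (c) $d\ge1$ and $\|\widetilde S_\omega-S_\omega\|_k>\eta_d/3$.

We bound the expected number of failures at depth $d$. For (a), it is at most $\eta_d^{-22}b^{-d-1}\le\eta_d$. For (c), it is at most $9\eta_d$, because $k$ is not bad.

For (b), a centered Poisson sum with intensity $\nu'$ has fourth moment, in a Hilbert seminorm, at most $3(\int\|v\|^2d\nu')^2+\int\|v\|^4d\nu'$. Invisible points have $\|v_d\|_k\le2\eta_d^4$. The fourth moments at depth $d$ therefore add up to at most
$$
3\delta^{-4}b^{-d-1}+4\eta_d^8\delta^{-2}\le7\eta_d^6 .
$$
By Markov's inequality, (b) contributes $O(\eta_d^2)$ failures.

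By Cauchy–Schwarz and (A.14), the expected sum of $v_d$ over the visible points of one node has seminorm at most $b^{-d-1}\eta_d^{-11/2}\delta^{-1}\le\eta_d/3$. Consequently, at a node of depth $d\ge1$ that does not fail,
$$
\|\widetilde S_\omega-v\|_k\le\eta_d. \tag{A.15}
$$
Here $v$ is the vector $v_d$ of its unique visible point, or zero if it has none. At a root that does not fail, the same holds with $S_o$ in place of $\widetilde S_\omega$.

Fix $j$. Call a root *spoiled* if a node of its tree fails or if the event in (A.13) occurs. Different roots are spoiled independently. Summing over depths, the expected number of spoiled roots is $O(\delta)$, whatever the value of $D$.

**Step 5: decoding.** For the fixed $k$, work upward from depth $D$ to depth $1$. At a node $\omega$ of depth $d$, compute $\widetilde S_\omega+\sum_{\omega'}Y_{\omega'}$, where $\omega'$ runs over its children. Let $Y_\omega$ be this vector if its seminorm exceeds $3\eta_d$, and zero otherwise. Define
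$$
Y_o^j=\widetilde S_o^{\,j}+\sum_{\omega\text{ child of }o}Y_\omega,\qquad\xi_k^j=\sum_{\text{roots }o}\psi_k(Y_o^j).
$$
Put $\xi_k^j=0$ for $k\in\mathcal B$. The vector $\xi^j$ is a function of $\mathcal M_j$ alone.

We claim that the following holds at every depth $d\ge1$ of an unspoiled tree. If all points of $\omega$ have $\|y_d\|_k\le\eta_d$, then $Y_\omega=0$. Otherwise exactly one point violates this bound, and $\|Y_\omega-y_d\|_k\le5\eta_d$ for that point.

Use downward induction, starting from $y_{D+1}=0$. Points invisible at depth $d$ have $\|y_{d+1}\|_k\le\eta_d^4\le\eta_{d+1}$, so children containing only such points return zero. If $\omega$ has no visible point, (A.15) gives $Y_\omega=0$. If it has one, the sum over the children is within $5\eta_{d+1}$ of that point's $y_{d+1}$. By (A.15), the vector before thresholding is then within $\eta_d+5\eta_{d+1}\le2\eta_d$ of its $y_d$. Thresholding at $3\eta_d$ proves the claim.

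Apply the same argument at an unspoiled root. Its invisible points have $\|rx\|_k\le\delta^4+\delta^8$ and contribute nothing to $\Xi_k$. If it has no visible point, then $\|Y_o^j\|_k<1$ and $\psi_k(Y_o^j)=0$. If it has the visible point $(x,r)$, then
$$
\|Y_o^j-rx\|_k\le2\delta+\delta^8+2^{-j}\le2^{1-j}.
$$
In this case $|\psi_k(Y_o^j)-\psi_k(rx)|\lesssim2^{-j}$, and the difference vanishes unless $\|rx\|_k\ge1/2$.

Let $n_o$ count the points of root $o$ with $\|rx\|_k\ge1/2$. By (A.9), it is Poisson with mean at most $2/b$. We have shown that
$$
|\xi_k^j-\Xi_k|\lesssim2^{-j}\sum_on_o+\sum_o\mathbf 1\{o\text{ spoiled}\}(1+n_o).
$$
The terms of the last sum are independent nonnegative integers. Since $n_o\le1+n_o(n_o-1)$, their second moments add up to $O(\delta+1/b)$, and so do their means. The last sum thus has second moment $O(\delta)=O(4^{-j})$. With $\Xi_k^\circ=\Xi_k\mathbf 1\{k\notin\mathcal B\}$ and $\xi^1=0$, we conclude that
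$$
\mathbb E|\xi^j-\Xi^\circ|^2\lesssim4^{-j}m,\qquad1\le j\le J. \tag{A.16}
$$

**Step 6: the information in the messages.** We now average over $g$. The entropy of $\mathcal B$ is $O(\delta m\log(1/\delta))$. The remaining part of $I(g;\mathcal M_j)$ is at most the expected relative entropy of the rest of the message, given $g$ and the points with their words, with respect to any fixed reference law.

For the marks of a pair $(\omega,k)$ at depth $d$, take a reference law with standard Gaussian marks whose number equals $N$ with probability $(1-\zeta_d)\zeta_d^N$, where $\zeta_d=\eta_db^{-d-1}$. The relative entropy is at most $2\zeta_d+|c_k|\{\log(1/\zeta_d)+1/2\}$. By (A.11), all marks together contribute at most
$$
Cm\sum_{d\ge1}\{\eta_d+d\Lambda^{-d}\log(1/\delta)\}\lesssim\delta m .
$$
For $\widetilde S_o^{\,i}$, take the reference law $N(0,\sigma_i^2I)$, which costs $\mathbb E|S_o|^2/(2\sigma_i^2)$. Using (A.11) again,
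$$
I(g;\mathcal M_j)\lesssim4^j\delta m\log^2(1/\delta). \tag{A.17}
$$

Pinsker's inequality and the independence of the signs give
$$
\mathbb E\big|\mathbb E(g\mid\mathcal M_j)\big|^2\le2\sum_kI(g_k;\mathcal M_j)\le2I(g;\mathcal M_j).
$$
The difference $\xi^j-\xi^{j-1}$ is a function of $\mathcal M_j$. Thus Cauchy–Schwarz, (A.16) and (A.17) yield
$$
\mathbb E\langle g,\xi^j-\xi^{j-1}\rangle\lesssim m\sqrt\delta\log(1/\delta),\qquad2\le j\le J .
$$
By (A.16), also $\mathbb E\langle g,\Xi^\circ-\xi^J\rangle\lesssim m\sqrt\delta$. Each bad index contributes at most $1$, by (A.7). Adding these bounds,
$$
\mathbb E\sum_kg_k\int f_k\,d\mu_g\le2\delta m+\mathbb E\langle g,\Xi^\circ\rangle\lesssim m\sqrt\delta\log^2(1/\delta).
$$
The measures $\mu_g$ were arbitrary, so the lemma follows. $\blacksquare$

**Lemma 2 (Quadratic forms of high rank).** *Let $M_1,\dots,M_m$ be positive semidefinite, with $\sum_kM_k\preceq I$, $\|M_k\|_{\rm op}\le\rho\le1$ and $\operatorname{rank}M_k\le r$. If $g$ is uniform on $\{\pm1\}^m$, then*
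$$
\mathbb EB(g;M,M)\lesssim m\sqrt{\rho\log(2r/\rho)} .
$$

*Proof.* We may assume that the dimension is at most $rm$. Put $X=m^{-1}\int xx'\,d\mu_g$. This matrix lies in the convex set defined by $X\succeq0$, $\operatorname{tr}X\le1$ and $\operatorname{tr}(M_kX)\le1/m$. By a perturbation within this set, assume that $X$ is positive definite.

Let $p=2+\log(r/\rho)$ and $\Phi(X)=\operatorname{tr}X^{1-1/p}$. On this set, $0\le\Phi\le(rm)^{1/p}$. In an eigenbasis of $X$, with eigenvalues $\lambda_i$,
$$
-D^2\Phi(X)[H,H]=\Big(1-\frac1p\Big)\sum_{i,j}H_{ij}^2\,\frac{\lambda_j^{-1/p}-\lambda_i^{-1/p}}{\lambda_i-\lambda_j}\ge\frac1{2p}\sum_{i,j}\frac{H_{ij}^2}{\lambda_i\lambda_j^{1/p}+\lambda_j\lambda_i^{1/p}} .
$$
Equal eigenvalues are treated by continuity, and the inequality uses $1-s^{1/p}\ge(1-s)/p$ on $[0,1]$. By Cauchy–Schwarz,
$$
\{\operatorname{tr}(M_kH)\}^2\le4p\operatorname{tr}(M_kXM_kX^{1/p})\,\{-D^2\Phi(X)[H,H]\}. \tag{A.18}
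$$
For a unit vector $e$ and $y=M_k^{1/2}e$, Jensen's inequality gives
$$
y'X^{1/p}y\le|y|^{2-2/p}(y'Xy)^{1/p}\le\rho(\rho m)^{-1/p}.
$$
Hence $\operatorname{tr}(M_kXM_kX^{1/p})\le\rho(\rho m)^{-1/p}\operatorname{tr}(M_kX)$.

Write $X_k=\mathbb E(X\mid g_1,\dots,g_k)=X_{k-1}+g_kH_k$. The segment between $X_{k-1}\pm H_k$ lies in the convex set above, and $\operatorname{tr}(M_k\,\cdot)\le2\operatorname{tr}(M_kX_{k-1})$ on it. Put
$$
\Gamma_k=\Phi(X_{k-1})-\tfrac12\Phi(X_{k-1}+H_k)-\tfrac12\Phi(X_{k-1}-H_k).
$$
Taylor's formula and (A.18) give
$$
\{\operatorname{tr}(M_kH_k)\}^2\le16p\rho(\rho m)^{-1/p}\operatorname{tr}(M_kX_{k-1})\,\Gamma_k .
$$
Now $\sum_k\mathbb E\operatorname{tr}(M_kX_{k-1})\le1$, and telescoping gives $\sum_k\mathbb E\Gamma_k\le(rm)^{1/p}$. By Cauchy–Schwarz,
$$
\mathbb E\sum_kg_k\operatorname{tr}(M_kX)=\sum_k\mathbb E\operatorname{tr}(M_kH_k)\le4\sqrt{p\rho\,(r/\rho)^{1/p}}\lesssim\sqrt{p\rho}. \qquad\blacksquare
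$$

The last lemma uses the following partial coloring theorem (Reis and Rothvoss, 2026, Theorem 7), which descends from work of Gluskin and Giannopoulos. *For every $c>0$ there is $C(c)$ such that, if $\mathcal K\subseteq[-1,1]^m$ is a symmetric convex body of volume at least $c^m$, then some $s\in C(c)\mathcal K\cap[-1,1]^m$ has at least $m/2$ coordinates in $\{\pm1\}$.*

**Lemma 3 (One reduction step).** *Let $f_k$ be admissible for $Q_k$, with $\sum_kQ_k\preceq I$ and $\operatorname{tr}Q_k\le\delta_k\le\delta$. For $i\ge1$, let $M_{k,i}$ be positive semidefinite of rank at most $2^{i+1}$, with $\sum_kM_{k,i}\preceq I$ and $\|M_{k,i}\|_{\rm op}\le\delta/i^5$. Then there is $s\in[-1,1]^m$ with at least $m/4$ coordinates equal to $-1$ such that $|\sum_ks_k\delta_k|\lesssim\delta\sqrt m$ and, for all $x$ and $i$,*
$$
\Big|\sum_ks_kf_k(x)\Big|+\Big|\sum_ks_kQ_k(x)\Big|+\Big|\sum_ks_kM_{k,i}(x)\Big|\lesssim\phi(\delta)|x|^2 .
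$$

*Proof.* Let $(f^a,Q^a)$ run through the families $(f,Q)$, $(Q,Q)$ and $(M_{\cdot,i},M_{\cdot,i})$ for $i\ge1$. Put
$$
B(g)=\sum_a\{B(g;f^a,Q^a)+B(-g;f^a,Q^a)\}.
$$
For random signs, Lemma 1 bounds the expected contributions of the first two families by $Cm\phi(\delta)$. Lemma 2 bounds that of the $i$th matrix family by $Cm\phi(\delta)/i^2$. Hence $\mathbb EB(g)\le\alpha m/4$, where $\alpha=C\phi(\delta)$. Since $B$ is convex, the same bound holds for $g$ uniform on $[-1,1]^m$.

The zero measure satisfies (A.7) strictly, so Lagrange duality applies to each term of $B(g)$. Adding the multipliers gives $t_0,t_1,\dots,t_m\ge0$ with $mt_0+\sum_{k\ge1}t_k=B(g)$ and
$$
\Big|\sum_kg_kf_k^a(x)\Big|\le t_0|x|^2+\sum_kt_kQ_k^a(x)\quad\text{for all }a,x .
$$

For $t\in[0,\infty)^m$, let $\mathcal K(t)$ be the set of $g\in[-1,1]^m$ such that $|\sum_kg_k\delta_k|\le2\delta\sqrt m$ and
$$
\Big|\sum_kg_kf_k^a(x)\Big|\le\alpha|x|^2+\sum_kt_kQ_k^a(x)\quad\text{for all }a,x .
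$$
By the inequalities of Markov and Chebyshev, at least half of the cube is covered by the sets $\mathcal K(t)$ with $\sum_kt_k\le\alpha m$. Round each $t_k$ up to a multiple of $\alpha$. At most $\binom{3m}m\le8^m$ vectors result. Thus some $t$ satisfies $\sum_kt_k\le2\alpha m$ and $\operatorname{vol}\mathcal K(t)\ge8^{-m}$.

The hypotheses of the lemma survive if all data with index $k$ are divided by a number $\omega_k\ge1$. Applying the preceding conclusion to the divided data and rescaling the coordinates, we obtain $t$ with
$$
\sum_k\omega_kt_k\le2\alpha m,\qquad\operatorname{vol}\mathcal K(t)\ge8^{-m}\prod_k\omega_k^{-1}. \tag{A.19}
$$

The set $\{(g,t):g\in\mathcal K(t)\}$ is convex. By the Brunn–Minkowski inequality, $\log\operatorname{vol}\mathcal K(t)$ is concave in $t$. It is also nondecreasing, and it is finite near $t^*=(2\alpha,\dots,2\alpha)$. Let $\lambda\ge0$ be a supergradient at $t^*$. Take $\omega_k=1+m\lambda_k/\sum_j\lambda_j$, or $\omega_k=1$ if $\lambda=0$.

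The arithmetic–geometric mean inequality gives $\prod_k\omega_k\le2^m$. Moreover, the vector $t$ in (A.19) satisfies $\langle\lambda,t\rangle\le\langle\lambda,t^*\rangle$. Therefore
$$
\operatorname{vol}\mathcal K(t^*)\ge\operatorname{vol}\mathcal K(t)\ge16^{-m}.
$$
The body $\mathcal K(t^*)$ is symmetric. Since $\sum_kQ_k^a\preceq I$, each of its points satisfies $|\sum_kg_kf_k^a(x)|\le3\alpha|x|^2$ for all $a$ and $x$. Apply the partial coloring theorem to $\mathcal K(t^*)$, and replace $s$ by $-s$ if necessary. $\blacksquare$
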